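# Block-Diagonal Modifications of the Normalized Laplacian: a Complete Characterization for Matrix-Weighted Graphs

Claude

*Autonomous unpublished manuscript*

This paper extends the Complete Characterization of Kurras et al. (2014, Theorem 4.3) from non-negative scalar edge weights to arbitrary real or complex matrices, which may be singular or rectangular. Section A describes the result, its applications and the earlier work. Section B develops the algebra and proves the main result, Theorem B.10. Section C interprets the solutions geometrically.

## A. Applications and Earlier Work

### A.1. Graphs with matrix weights

Kurras et al. (2014) solve the equation

$$\mathcal L(W)+X=c\cdot\mathcal L(A),$$

in which $\mathcal L$ is the normalized Laplacian, $X$ is diagonal, and $A$ may have negative selfloops. Write $\mathcal L(W)=I-S$ and $Z=X+I$. For a connected graph and $c>0$ their theorem makes three assertions:

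1. Every solution $A$ is an $(\mathbf f,c)$-adjustment of $W$.
2. A solution exists exactly when $Z$ is positive and $Z^{-1}S$ has Perron root 1.
3. The Perron vector is $\sqrt{\mathbf f}$, so $\mathbf f$ is unique up to scaling.

We solve the same equation when each vertex carries a vector space, each edge carries a matrix, and $X$ is block diagonal. This covers signed and magnetic graphs, the connection graphs of Singer & Wu (2012), and the matrix-weighted graphs of Hansen (2021), provided that the degrees are invertible.

The first assertion carries over easily. The second fails for *every* graph that has a vertex space of dimension at least two (Proposition B.11), and the third can fail too. Theorem B.10 replaces both, with no assumption on connectivity or rank. It shows that the equation is solvable if and only if one explicit, parameter-free matrix sequence is bounded. In that case the sequence yields a solution at a geometric rate, and the degrees of all solutions form a linear section of the positive definite cone.

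For connected graphs with invertible weights, a holonomy group decides both existence and uniqueness (Theorem C.2). For singular weights every linear section occurs (Proposition C.3). Our results are algebraic, and we make no claims on large-sample limits.

The sequence is a matrix multiplicative update of the type introduced by Lin et al. (2021) and generalized by Zhao (2022). The use of the Golden–Thompson inequality comes from there. Their analyses need the logarithm of the gradient to be convex, which fails for our objective already on a scalar path with four vertices. We use instead a matrix version of an inequality of Friedland & Karlin (1975), proved in Lemma B.8.

### A.2. Removing the curvature of a sheaf Laplacian

The closest work on the matrix side is Guadagnuolo et al. (2026). Using $|B|=(BB^*)^{1/2}$, they split a symmetric block matrix $M$ into a "Bochner matrix" and a curvature term with blocks $M_{ii}-\sum_{j\ne i}|M_{ij}|$. They describe the kernel of the first part by holonomy. Our unnormalized Laplacians are built in the same way as their Bochner part.

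In this language, Theorem B.10 determines when a block-diagonal scaling $M\mapsto F^{1/2}MF^{1/2}$ makes the curvature vanish, and it finds all such $F$. We know of no earlier solution of this problem for blocks of size greater than one.

### A.3. Block factor width two

A Hermitian matrix has *block factor width two* if it is a sum of positive semi-definite matrices, each supported on two blocks. Boman et al. (2005) show that for scalar blocks this is equivalent to scaled diagonal dominance. For larger blocks, Zheng et al. (2019) give a criterion with two unknown matrices per edge, and Kraft et al. (2020) give a sufficient condition by a comparison matrix. Corollary B.7 gives an exact scaling criterion for the interior of this cone, with one uniquely determined matrix per vertex.

## B. Algebraic Interpretation

After fixing the notation, we factor the edge weights and derive an energy identity. This leads to a Perron root and an iteration, from which Theorem B.10 follows.

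### B.1. Notation

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $V=\{1,\dots,n\}$. Vertex $i$ has a **size** $m_i\ge1$, and $N:=\sum_i m_i$. Matrices $M\in\mathbb K^{N\times N}$ are divided into blocks $M_{ij}\in\mathbb K^{m_i\times m_j}$. Let $\mathbb D$ be the real vector space of Hermitian matrices $F=\operatorname{diag}(F_1,\dots,F_n)$, with semi-definite cone $\mathbb D_{\ge0}$ and definite cone $\mathbb D_{>0}$. We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the Frobenius norm, and $|B|:=(BB^*)^{1/2}$.

For Hermitian $W$, the **degree** $\deg(W)\in\mathbb D$ is given by

$$\deg(W)_i:=W_{ii}+\sum_{j\ne i}|W_{ij}|.$$

The **edges** are the pairs $i\neq j$ with $W_{ij}\ne0$. Extending the terminology of Kurras et al. (2014), we define the **weak graph matrices** and the **graph matrices** by

$$\mathbb W_\ominus:=\{W=W^*\mid \deg(W)\succ0\},\qquad \mathbb W:=\{W\in\mathbb W_\ominus\mid W_{ii}\succeq0\text{ for all }i\}.$$

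With $D:=\deg(W)$, the normalized Laplacian is $\mathcal L(W):=D^{-1/2}(D-W)D^{-1/2}$.

From now on $W\in\mathbb W$ and $S:=D^{-1/2}WD^{-1/2}$, so that $\mathcal L(W)=I-S$. For $F\in\mathbb D_{\ge0}$ put

$$\tilde W_F:=F^{1/2}SF^{1/2},\qquad \tilde D_F:=\deg(\tilde W_F),\qquad \operatorname{vol}(F):=\operatorname{tr}\tilde D_F=\sum_{i,j}\operatorname{tr}\big|F_i^{1/2}S_{ij}F_j^{1/2}\big|.$$

For $F\in\mathbb D_{>0}$ and $c>0$ put

$$\overline W_{F,c}:=\tilde W_F-\tilde D_F+cF,\qquad \mathcal Z(F):=F^{-1/2}\tilde D_FF^{-1/2}.$$

We call $\overline W_{F,c}$ the **$(F,c)$-adjustment** of $W$. The maps $\operatorname{vol}$ and $\mathcal Z$ are continuous, $\operatorname{vol}$ is homogeneous of degree one, and $\operatorname{vol}(F)=\operatorname{tr}(\mathcal Z(F)F)$. Finally, let

$$\operatorname{Sol}(Z):=\{F\in\mathbb D_{>0}\mid\mathcal Z(F)=Z\},$$

and call $Z\in\mathbb D$ **admissible** if this set is not empty.

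We use two classical inequalities.

- *Golden–Thompson* (Bhatia, 1997, Chapter IX): $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ for Hermitian $H,H'$.
- *Operator Jensen* (Davis, 1957; Choi, 1974): if $J^*J=I$ and $P\succ0$, then $\log(J^*PJ)\succeq J^*(\log P)J$.

### B.2. General properties of edge factorizations

An **edge factorization** is a family $R=(R_{ij})_{i,j\in V}$ with

$$R_{ij}\in\mathbb K^{r_{ij}\times m_i},\qquad r_{ij}:=\operatorname{rank}S_{ij},\qquad R_{ij}^*R_{ji}=S_{ij}.$$

Pairs with $S_{ij}=0$ contribute nothing to the sums below. Define $Z^R\in\mathbb D$ and the linear space of **parallel** elements by

$$Z^R_i:=\sum_jR_{ij}^*R_{ij},\qquad \mathcal P(R):=\{F\in\mathbb D\mid R_{ij}F_iR_{ij}^*=R_{ji}F_jR_{ji}^*\text{ for all }i,j\}.$$

The matrices $R_{ij}$ with $i\ne j$ are the restriction maps of a cellular sheaf (Hansen & Ghrist, 2019). They act on $F$ as they act on covariances in Ribeiro et al. (2026).

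**Fact B.1.** *Let $R$ and $R'$ be edge factorizations.*

*(i) Each $R_{ij}$ is surjective, and $Z^R\succ0$.*

*(ii) $x^*(Z^R-S)x=\sum_{i<j}\|R_{ij}x_i-R_{ji}x_j\|^2$ for all $x\in\mathbb K^N$.*

*(iii) There are $P_{ij}\succ0$ with $P_{ji}=P_{ij}^{-1}$ and $(R'_{ij})^*R'_{ij}=R_{ij}^*P_{ij}R_{ij}$. In particular $P_{ii}=I$.*

*(iv) A sequence of edge factorizations along which $Z^R$ is bounded has a subsequence that converges to an edge factorization.*

*Proof.* (i) Comparing ranks shows that $R_{ij}$ is surjective and that $R_{ij}^*$ has the same range as $S_{ij}$. If $Z_i^Rv=0$, then $S_{ij}^*v=0$ for all $j$. Thus $u:=D_i^{-1/2}v$ satisfies $|W_{ij}|u=0$ for all $j$. Hence $D_iu=0$ and $v=0$.

(ii) Expand the squares.

(iii) By the equality of ranges, $R'_{ij}=B_{ij}R_{ij}$ with $B_{ij}$ invertible. Then $R_{ij}^*(B_{ij}^*B_{ji}-I)R_{ji}=0$, and surjectivity gives $B_{ij}^*B_{ji}=I$. Take $P_{ij}:=B_{ij}^*B_{ij}$.

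(iv) We have $\sum_{i,j}\|R_{ij}\|^2=\operatorname{tr}Z^R$, and the defining equations pass to limits. □

**Fact B.2.** *Let $B$ be Hermitian with zero diagonal blocks. For small $\epsilon>0$, the matrix $W:=\epsilon B+I-\epsilon\deg(B)$ lies in $\mathbb W$ and has $S=W$.*

*Proof.* Its degree is $I$, and its diagonal blocks are positive definite for small $\epsilon$. □

**Remark 1.** Thus every Hermitian block matrix is a positive multiple of $Z-S$ for some graph and some $Z\in\mathbb D$. Likewise, take any surjective matrices $R_{ij}$ for $i\ne j$, such that $R_{ij}$ and $R_{ji}$ have equally many rows. After multiplication by $\sqrt\epsilon$ they extend to an edge factorization of some graph.

**Lemma B.3 (Parallel Degrees).** *Let $F\in\mathbb D_{>0}$. There is an edge factorization $R$ with $F\in\mathcal P(R)$, and every such $R$ satisfies $Z^R=\mathcal Z(F)$.*

*Proof.* For $i\le j$ take a thin singular value decomposition $(\tilde W_F)_{ij}=U_1\Sigma U_2^*$, with $U_1=U_2$ if $i=j$. Put

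$$R_{ij}:=\Sigma^{1/2}U_1^*F_i^{-1/2},\qquad R_{ji}:=\Sigma^{1/2}U_2^*F_j^{-1/2}.$$

Then $R_{ij}^*R_{ji}=S_{ij}$ and $R_{ij}F_iR_{ij}^*=\Sigma=R_{ji}F_jR_{ji}^*$.

Now let $R$ be any edge factorization with $F\in\mathcal P(R)$. Put $a:=R_{ij}F_i^{1/2}$ and $b:=R_{ji}F_j^{1/2}$. Then $aa^*=bb^*$ and $(\tilde W_F)_{ij}=a^*b$. So $|a^*b|^2=a^*bb^*a=(a^*a)^2$, that is,

$$|(\tilde W_F)_{ij}|=a^*a=F_i^{1/2}R_{ij}^*R_{ij}F_i^{1/2}.$$

Summing over $j$ gives the claim. □

The next lemma is a matrix form of the classical ground state representation. Each minimum in it is a squared Bures–Wasserstein distance (Bhatia et al., 2019).

**Lemma B.4 (Energy Identity).** *Let $R$ be an edge factorization, $F\in\mathbb D_{\ge0}$ and $C_{ij}:=R_{ij}F_iR_{ij}^*$. Then*

$$E_R(F):=\operatorname{tr}(Z^RF)-\operatorname{vol}(F)=\sum_{i<j}\ \min_{U\text{ unitary}}\big\|C_{ij}^{1/2}-C_{ji}^{1/2}U\big\|^2 .$$

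*Hence $E_R(F)\ge0$, with equality if and only if $F\in\mathcal P(R)$. Moreover,*

$$\sum_{i<j}\|C_{ij}-C_{ji}\|^2\le2\operatorname{tr}(Z^RF)\,E_R(F).\tag{1}$$

*Proof.* We have $\operatorname{tr}(Z^RF)=\sum_{i,j}\operatorname{tr}C_{ij}$. Define $a,b$ as in the previous proof. The matrix $|a^*b|^2=a^*C_{ji}a$ has the same non-zero eigenvalues as $C_{ji}C_{ij}$, and hence as $C_{ij}^{1/2}C_{ji}C_{ij}^{1/2}$. Therefore

$$\operatorname{tr}|a^*b|=\operatorname{tr}\big|C_{ij}^{1/2}C_{ji}^{1/2}\big|=\max_U\operatorname{Re}\operatorname{tr}\big(C_{ij}^{1/2}C_{ji}^{1/2}U\big).$$

In $E_R(F)$ the terms with $i=j$ cancel, and the terms $(i,j)$ and $(j,i)$ combine to the stated minimum.

For an optimal $U$ put $p:=C_{ij}^{1/2}$ and $q:=C_{ji}^{1/2}U$. Then $C_{ij}-C_{ji}=p(p-q)^*+(p-q)q^*$ and $(\|p\|+\|q\|)^2\le2\operatorname{tr}(Z^RF)$. This gives (1), so $E_R(F)=0$ forces $F\in\mathcal P(R)$. For the converse take $U=I$. □

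### B.3. Block-diagonally modified Laplacians and $F$-adjustments coincide

**Lemma B.5 (Reduction to Degrees).** *Let $X\in\mathbb D$, $A\in\mathbb W_\ominus$ and $c>0$. Then $\mathcal L(W)+X=c\cdot\mathcal L(A)$ if and only if $A=\overline W_{F,c}$ for some $F\in\operatorname{Sol}(X+I)$.*

*Proof.* For every $F\in\mathbb D_{>0}$ we have $\deg(\overline W_{F,c})=cF$. So $\overline W_{F,c}\in\mathbb W_\ominus$, and

$$c\cdot\mathcal L(\overline W_{F,c})=F^{-1/2}(\tilde D_F-\tilde W_F)F^{-1/2}=\mathcal Z(F)-S.\tag{2}$$

This proves "$\Leftarrow$". For "$\Rightarrow$" put $F:=\deg(A)/c$. The off-diagonal blocks of the equation read $S_{ij}=F_i^{-1/2}A_{ij}F_j^{-1/2}$. Thus $A$ and $\overline W_{F,c}$ have the same off-diagonal blocks and the same degree, so they are equal. Now (2) gives $\mathcal Z(F)=X+I$. □

It remains to decide which $Z$ are admissible, and to find $\operatorname{Sol}(Z)$.

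### B.4. The Perron root of a modification

For $Z\in\mathbb D_{>0}$ define the **Perron root**

$$\rho(Z):=\max\{\operatorname{vol}(F)\mid F\in\mathbb D_{\ge0},\ \operatorname{tr}(ZF)=1\},$$

and call every maximizer a **Perron element** of $Z$. Remark 2 explains the names.

The next proof uses a logarithmic barrier, as in classical matrix scaling (Marshall & Olkin, 1968). Part (ii) is akin to the formula of Farenick et al. (2013) for the free joint numerical radius.

**Lemma B.6 (Duality).** *Let $Z\in\mathbb D_{>0}$.*

*(i) For every $t>\rho(Z)$ there is exactly one $F\in\mathbb D_{>0}$ with $\mathcal Z(F)+F^{-1}=tZ$.*

*(ii) $\rho(Z)$ is the least $t$ such that $Z^R\preceq tZ$ for some edge factorization $R$. In particular $\rho(Z)>0$.*

*Proof.* (i) For $F,F'\in\mathbb D_{>0}$, Lemmas B.3 and B.4 give $\operatorname{vol}(F')\le\operatorname{tr}(\mathcal Z(F)F')$, with equality if $F'=F$. So $\operatorname{vol}$ is concave, and

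$$\operatorname{tr}\big(\mathcal Z(F')(F'-F)\big)\le\operatorname{vol}(F')-\operatorname{vol}(F)\le\operatorname{tr}\big(\mathcal Z(F)(F'-F)\big).$$

Since $\mathcal Z$ is continuous, it is the gradient of $\operatorname{vol}$ on $\mathbb D_{>0}$.

The function $\psi(F):=\operatorname{vol}(F)-t\operatorname{tr}(ZF)+\log\det F$ is strictly concave. It is at most $\log\det F-(t-\rho(Z))\operatorname{tr}(ZF)$, so it tends to $-\infty$ at the boundary of $\mathbb D_{>0}$ and at infinity. Hence its gradient $\mathcal Z(F)-tZ+F^{-1}$ has exactly one zero.

(ii) If $Z^R\preceq tZ$, then $\operatorname{vol}(F)\le t\operatorname{tr}(ZF)$ by Lemma B.4, so $\rho(Z)\le t$. By (i) and Lemma B.3, a suitable $R$ exists for every $t>\rho(Z)$. Let $t\downarrow\rho(Z)$ and apply Fact B.1(iv). □

**Corollary B.7 (Scaling to Diagonal Dominance).** *Let $n\ge2$ and let $M$ be Hermitian. Then $M-\delta I$ has block factor width two for some $\delta>0$ if and only if there is $F\in\mathbb D_{>0}$ such that $M':=F^{1/2}MF^{1/2}$ satisfies*

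$$M'_{ii}-\sum_{j\ne i}|M'_{ij}|=I\quad\text{for all }i.$$

*This $F$ is unique.*

*Proof.* By Remark 1 we may assume $M=Z-S$. The displayed condition then reads $\mathcal Z(F)+F^{-1}=Z$.

"$\Leftarrow$". Lemma B.3 gives $M=F^{-1}+(Z^R-S)$. Use Fact B.1(ii) and take $\delta\le\lambda_{\min}(F^{-1})$.

"$\Rightarrow$". Here $Z_i=M_{ii}+S_{ii}\succ0$. Write the summand of $M-\delta I$ on the blocks $i<j$ as $(p,-q)^*(p,-q)$, so that $S_{ij}=p^*q$. For $F\in\mathbb D_{\geq0}$, the Cauchy–Schwarz inequality gives

$$2\operatorname{tr}\big|F_i^{1/2}S_{ij}F_j^{1/2}\big|\le\operatorname{tr}(p^*pF_i)+\operatorname{tr}(q^*qF_j).$$

Summing, we get $\operatorname{vol}(F)\le\operatorname{tr}(ZF)-\delta\operatorname{tr}F$, so $\rho(Z)<1$. Lemma B.6(i) with $t=1$ gives existence and uniqueness. □

We will repeatedly use the following consequence of Lemma B.4. If $Z^R\preceq Z$ and $F\in\mathbb D_{\ge0}$, then $\operatorname{tr}(ZF)-\operatorname{vol}(F)$ is the sum of the non-negative terms $\operatorname{tr}((Z-Z^R)F)$ and $E_R(F)$. Therefore

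$$\operatorname{vol}(F)=\operatorname{tr}(ZF)\quad\Longleftrightarrow\quad\operatorname{tr}((Z-Z^R)F)=0\ \text{ and }\ F\in\mathcal P(R).\tag{$\star$}$$

For fixed $Z\in\mathbb D_{>0}$ put $\Theta(F):=Z^{-1/2}\mathcal Z(F)Z^{-1/2}$. This matrix is positive definite by Fact B.1(i) and Lemma B.3.

**Lemma B.8 (Matrix Friedland–Karlin Inequality).** *Let $\hat F$ be a Perron element of $Z$, and $\hat G:=Z^{1/2}\hat FZ^{1/2}$. Then*

$$\operatorname{tr}\big(\hat G\log\Theta(F)\big)\ge\log\rho(Z)\quad\text{for all }F\in\mathbb D_{>0}.$$

*Proof.* Note that $\operatorname{tr}\hat G=1$. Replacing $(Z,\hat F)$ by $(\rho(Z)Z,\hat F/\rho(Z))$ keeps $\hat G$ and lowers both sides by $\log\rho(Z)$. So assume $\rho(Z)=1$.

By Lemma B.6 there is $R$ with $Z^R\preceq Z$. Put $Q:=I-Z^{-1/2}Z^RZ^{-1/2}\succeq0$ and $C_{ij}:=R_{ij}\hat F_iR_{ij}^*$. By $(\star)$,

$$\operatorname{tr}(\hat GQ)=0\qquad\text{and}\qquad C_{ij}=C_{ji}.$$

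By Lemma B.3 and Fact B.1(iii), $\mathcal Z(F)_i=\sum_jR_{ij}^*P_{ij}R_{ij}$ with $P_{ji}=P_{ij}^{-1}\succ0$.

Fix $i$, and stack the matrices $R_{ij}Z_i^{-1/2}$ for $j\in V$ and $Q_i^{1/2}$ into one matrix $J$. Then $J^*J=I$. Apply the operator Jensen inequality with $P=\operatorname{diag}(P_{i1},\dots,P_{in},\epsilon I)$, where $\epsilon>0$:

$$\log\big(\Theta(F)_i+\epsilon Q_i\big)\succeq\sum_jZ_i^{-1/2}R_{ij}^*(\log P_{ij})R_{ij}Z_i^{-1/2}+(\log\epsilon)\,Q_i.$$

Taking the trace against $\hat G_i$ and summing over $i$ gives

$$\operatorname{tr}\big(\hat G\log(\Theta(F)+\epsilon Q)\big)\ge\sum_{i,j}\operatorname{tr}(C_{ij}\log P_{ij}).$$

The right side is zero, since $C_{ji}=C_{ij}$ and $\log P_{ji}=-\log P_{ij}$. Let $\epsilon\downarrow0$. □

The **Perron iteration** of $Z\in\mathbb D_{>0}$ is the sequence in $\mathbb D$ given by

$$H^{(0)}:=0,\qquad F^{(k)}:=Z^{-1/2}e^{H^{(k)}}Z^{-1/2},\qquad H^{(k+1)}:=H^{(k)}+\log\Theta(F^{(k)}).$$

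One step needs only a bounded number of spectral decompositions of blocks per edge and vertex.

**Lemma B.9 (Growth Rate).** *For all $Z\in\mathbb D_{>0}$ and $k\ge0$, and for every $\hat G$ as in Lemma B.8,*

$$\operatorname{tr}e^{H^{(k+1)}}\le\operatorname{vol}(F^{(k)})\le\rho(Z)\operatorname{tr}e^{H^{(k)}},\tag{3}$$

$$k\log\rho(Z)\le\operatorname{tr}(\hat GH^{(k)})\le\lambda_{\max}(H^{(k)})\le k\log\rho(Z)+\log N.\tag{4}$$

*Proof.* By Golden–Thompson,

$$\operatorname{tr}e^{H^{(k+1)}}\le\operatorname{tr}\big(e^{H^{(k)}}\Theta(F^{(k)})\big)=\operatorname{tr}\big(F^{(k)}\mathcal Z(F^{(k)})\big)=\operatorname{vol}(F^{(k)}).$$

Since $\operatorname{tr}(ZF^{(k)})=\operatorname{tr}e^{H^{(k)}}$, this proves (3). Hence $\operatorname{tr}e^{H^{(k)}}\le N\rho(Z)^k$, which gives the last inequality in (4). The first is a sum of $k$ instances of Lemma B.8. The middle one holds because $\hat G\succeq0$ has trace 1. □

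In particular, $k\geq1$ steps determine $\log\rho(Z)$ up to an error of $(\log N)/k$, for every graph and every $Z\succ0$.

### B.5. The admissible modifications

**Theorem B.10 (Complete Characterization for Matrix Weights).** *Let $W\in\mathbb W$, $X\in\mathbb D$ and $c>0$, and put $Z:=X+I$. The following are equivalent.*

*(a) The equation $\mathcal L(W)+X=c\cdot\mathcal L(A)$ has a solution $A\in\mathbb W_\ominus$.*

*(b) $Z\succ0$, $\rho(Z)=1$, and $Z$ has a positive definite Perron element.*

*(c) $Z=Z^R$ for an edge factorization $R$ that has a positive definite parallel element.*

*(d) $Z\succ0$, and the Perron iteration $(H^{(k)})$ is bounded.*

*Suppose that these conditions hold, and let $R$ be any edge factorization with $Z^R\preceq Z$. Then $Z^R=Z$, and the solutions are exactly the matrices*

$$A=\overline W_{F,c}\qquad\text{with}\qquad F\in\operatorname{Sol}(Z)=\mathcal P(R)\cap\mathbb D_{>0}.$$

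*Moreover, there are $F^{(\infty)}\in\operatorname{Sol}(Z)$ and $\theta\in(0,1)$, depending on $W$ and $Z$, such that $\|F^{(k)}-F^{(\infty)}\|=O(\theta^k)$.*

*Proof.* By Lemma B.5, (a) says that $Z$ is admissible. By Lemma B.3 this is equivalent to (c).

(c) $\Rightarrow$ (b). Fact B.1(i) and Lemma B.6 give $Z\succ0$ and $\rho(Z)\le1$. A positive definite $F\in\mathcal P(R)$ has $\operatorname{vol}(F)=\operatorname{tr}(ZF)$. So $\rho(Z)=1$, and a multiple of $F$ is a Perron element.

(b) $\Rightarrow$ (c). By Lemma B.6 there is $R$ with $Z^R\preceq Z$. For any such $R$, apply $(\star)$ to a positive definite Perron element. This shows that $Z^R=Z$ and that the element is parallel.

*The solution set.* For the same $R$, every $F\in\operatorname{Sol}(Z)$ is parallel by $(\star)$. Every positive definite parallel element lies in $\operatorname{Sol}(Z)$ by Lemma B.3. Lemma B.5 now gives the description of all $A$.

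(b) $\Rightarrow$ (d). We can take $\hat G\succ0$ in Lemma B.9. By (4), the matrix $Y:=(\log N)I-H^{(k)}$ is positive semi-definite and satisfies $\operatorname{tr}(\hat GY)\le\log N$. Hence $\operatorname{tr}Y\le(\log N)/\lambda_{\min}(\hat G)$ for all $k$.

(d) $\Rightarrow$ (b). By (4), boundedness forces $\rho(Z)=1$. Put $G^{(k)}:=e^{H^{(k)}}$ and $e_k:=\operatorname{tr}(ZF^{(k)})-\operatorname{vol}(F^{(k)})\ge0$. By (3),

$$\operatorname{tr}G^{(k+1)}\le\operatorname{tr}G^{(k)}-e_k,\tag{5}$$

so $e_k\to0$. An accumulation point of $(H^{(k)})$ therefore gives $F\succ0$ with $\operatorname{vol}(F)=\operatorname{tr}(ZF)$.

*Convergence.* Assume (a)–(d) and fix $R$ with $Z^R=Z$, so that $e_k=E_R(F^{(k)})$. There is $\alpha>0$ with $2\alpha I\preceq G^{(k)}\preceq NI$ for all $k$. Let $\bar G^{(k)}$ be the orthogonal projection of $G^{(k)}$ onto the subspace $\mathcal V:=Z^{1/2}\mathcal P(R)Z^{1/2}$, and let $\delta_k:=\|G^{(k)}-\bar G^{(k)}\|$.

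The left side of (1), as a function of $G=Z^{1/2}FZ^{1/2}$, is a positive semi-definite quadratic form with kernel $\mathcal V$. Also $\operatorname{tr}(ZF^{(k)})\le N$. So there is $\gamma>0$ with

$$\delta_k^2\le\gamma e_k\quad\text{for all }k.\tag{6}$$

Thus $\delta_k\to0$. For $k$ at least some $k_0$, both $G^{(k)}$ and $\bar G^{(k)}$ lie in the convex set $\mathcal K:=\{G\in\mathbb D\mid\alpha I\preceq G\preceq2NI\}$.

As in Csiszár & Tusnády (1984), we track the relative entropy

$$\Delta(G,G'):=\operatorname{tr}(G\log G-G\log G'-G+G').$$

It is the Bregman divergence of $\operatorname{tr}(G\log G-G)$. The eigenvalues of the Hessian of this function are divided differences of $\log$ at eigenvalues of $G$, so on $\mathcal K$ they lie in $[1/(2N),1/\alpha]$. Consequently

$$\frac{\|G-G'\|^2}{4N}\le\Delta(G,G')\le\frac{\|G-G'\|^2}{2\alpha}\qquad\text{for }G,G'\in\mathcal K.\tag{7}$$

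Fix $k\ge k_0$. The matrix $Z^{-1/2}\bar G^{(k)}Z^{-1/2}$ is positive definite and parallel, hence a positive multiple of a Perron element. Lemma B.8 gives $\operatorname{tr}(\bar G^{(k)}(H^{(l+1)}-H^{(l)}))\ge0$ for all $l$. Together with (5), this yields

$$\Delta(\bar G^{(k)},G^{(l+1)})\le\Delta(\bar G^{(k)},G^{(l)})-e_l.\tag{8}$$

Put $s_k:=\sum_{l\ge k}e_l$ and $\kappa:=\max\{2,\gamma/(2\alpha)\}$. Summing (8) over $l\ge k$ and using (7) and (6), we get

$$s_k\le\delta_k^2/(2\alpha)\le\kappa\,(s_k-s_{k+1}).$$

So $s_{k+1}\le(1-1/\kappa)s_k$, and $\delta_k^2\le\gamma s_k$ decays geometrically. Finally, (7) and (8) give

$$\|G^{(l)}-\bar G^{(k)}\|^2\le(2N/\alpha)\,\delta_k^2\quad\text{for all }l\ge k.$$

Hence $G^{(k)}$ converges geometrically. Its limit lies in $\mathcal K\cap\mathcal V$, so the limit of $F^{(k)}$ lies in $\operatorname{Sol}(Z)$. □

**Remark 2.** Let all $m_i=1$, let $W$ be non-negative, and put $\mathbf x:=\sqrt{\mathbf f}$. Then $\operatorname{vol}(F)=\mathbf x^TS\mathbf x$, so $\rho(Z)$ is the spectral radius of $Z^{-1}S$. If it equals 1, then by $(\star)$ a Perron element satisfies $|R_{ij}|^2f_i=|R_{ji}|^2f_j$ on every edge, with non-zero coefficients. On a connected graph it is therefore positive and unique, and (b) reduces to $Z\succ0$ and $\rho(Z)=1$. The equation $\mathcal Z(F)=Z$ reads $Z^{-1}S\mathbf x=\mathbf x$. This recovers Theorem 4.3 of Kurras et al. (2014) for $c>0$.

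**Remark 3.** The value $c=0$ is possible only if $W$ has no edges. For $c<0$, let $W'$ be $W$ with all edge weights negated, and let $S_0$ be the block diagonal of $S$. The equation becomes $\mathcal L(W')+(2S_0-2I-X)=|c|\cdot\mathcal L(A)$, which the theorem solves. In the setting of Remark 2, all edge weights of these solutions are negative, so they do not appear in Kurras et al. (2014).

**Remark 4.** Let all $m_i=m$, and suppose that we want $A$ to have positive semi-definite edge weights, as in Hansen (2021). For $F\in\mathbb D_{>0}$, stack the blocks $F_i^{1/2}$ into $\mathbf Y\in\mathbb K^{N\times m}$. Then $\overline W_{F,c}$ is such a solution if and only if

$$Z\succ0,\qquad\rho(Z)=1,\qquad Z^{-1}S\,\mathbf Y=\mathbf Y.$$

Indeed, for parallel $F$ the proof of Lemma B.3 shows that $a^*b\succeq0$ is equivalent to $a^*b=a^*a$, and hence to $a=b$. By Fact B.1(ii), this holds on all edges exactly when $(Z^R-S)\mathbf Y=0$. This proves necessity. For sufficiency choose $R$ with $Z^R\preceq Z$. The two semi-definite summands $Z-Z^R$ and $Z^R-S$ of $Z-S$ must both annihilate $\mathbf Y$. So $Z=Z^R$, and $a=b$ on all edges.

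The last clause of (b) is automatic for connected scalar graphs. As soon as one block is larger, it never is.

**Proposition B.11 (The Perron Root Alone Does Not Suffice).** *Suppose that some $m_i\ge2$. Then for every $W\in\mathbb W$ there is $Z\in\mathbb D_{>0}$ with $\rho(Z)=1$ such that no multiple of $Z$ is admissible.*

*Proof.* Choose a generic $x\in\mathbb K^N$, so that all $x_i\ne0$ and $x_i^*S_{ij}x_j\ne0$ on all edges. Start with any edge factorization $R$. For an edge with $i<j$ put $u:=R_{ij}x_i$ and $v:=\omega R_{ji}x_j$, where $|\omega|=1$ is chosen so that $u^*v>0$. The matrix

$$P:=\frac{vv^*}{u^*v}+I-\frac{uu^*}{u^*u}$$

is positive definite and satisfies $Pu=v$. Replace $(R_{ij},R_{ji})$ by $(P^{1/2}R_{ij},P^{-1/2}R_{ji})$. Since $P^{1/2}u=P^{-1/2}v$, doing so on all edges makes $F:=\operatorname{diag}(x_ix_i^*)$ parallel.

Let $Q_i$ be the orthogonal projection onto $x_i^\perp$, and put $Z:=Z^R+Q$. Lemma B.6 and $(\star)$ give $\rho(Z)=1$. Since $Q\ne0$, Theorem B.10 shows that $Z$ is not admissible. All other multiples of $Z$ violate (b). □

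## C. Geometric Interpretation

For invertible weights, an edge factorization defines a parallel transport, and the solutions are the metrics that it preserves. For singular weights the solution set can be any linear section of the definite cone.

### C.1. Invertible weights and holonomy

In this subsection the graph is connected, all $m_i=m$, and $W_{ij}$ is invertible on every edge. For an edge factorization $R$, define the **transport** $T_{ij}:=R_{ij}^{-1}R_{ji}$ along each edge. Then $T_{ji}=T_{ij}^{-1}$. The **holonomy group** $\Gamma_R\subseteq GL_m(\mathbb K)$ consists of the products $T_{1i_1}T_{i_1i_2}\cdots T_{i_l1}$ along closed walks at vertex 1.

**Lemma C.1 (Invariant Metrics).** *The map $F\mapsto F_1$ is a linear isomorphism from $\mathcal P(R)$ onto*

$$\{Y=Y^*\mid gYg^*=Y\text{ for all }g\in\Gamma_R\},$$

*and $F\succ0$ if and only if $F_1\succ0$. A positive definite element exists if and only if $\Gamma_R$ is bounded.*

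*Proof.* Being parallel means $F_i=T_{ij}F_jT_{ij}^*$ on every edge. Thus $F_1$ determines $F$, and it extends consistently exactly when it is invariant. A group that preserves a definite form is bounded. Conversely, the closure of a bounded group is a compact group, and the Haar average of $gg^*$ is positive definite and invariant. □

Part (ii) of the next theorem has a precursor for the single equation $Y+B^*Y^{-1}B=Q$. There, Engwerda et al. (1993) relate uniqueness of the positive definite solution to eigenvalues on the unit circle. The flag in our proof is the one known for distal linear groups (Conze & Guivarc'h, 1974).

**Theorem C.2 (Characterization by Holonomy).** *Let $Z\in\mathbb D$.*

*(i) $Z$ is admissible if and only if $Z=Z^R$ for some $R$ with $\Gamma_R$ bounded. In that case $F\in\operatorname{Sol}(Z)$ is unique up to scaling if and only if $\Gamma_R$ acts irreducibly on $\mathbb K^m$.*

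*(ii) The following are equivalent:*

- *($\alpha$) $Z$ is a limit of admissible matrices.*
- *($\beta$) $Z=Z^R$ for some $R$ such that all eigenvalues of all elements of $\Gamma_R$ have modulus 1.*
- *($\gamma$) $Z$ is a minimal element of $\{Z'\in\mathbb D_{>0}\mid\rho(Z')\le1\}$ in the Loewner order.*

*Proof.* (i) The first claim combines Theorem B.10 and Lemma C.1. For the second, change the basis so that $\Gamma_R$ is unitary. The invariant $Y$ are then the Hermitian matrices that commute with $\Gamma_R$. A non-scalar one has a proper invariant eigenspace. Conversely, the orthogonal projection onto a proper non-zero invariant subspace is such a matrix.

(ii) ($\alpha$) $\Rightarrow$ ($\beta$). Write the approximating matrices as in (i), and pass to a limit $R$ by Fact B.1(iv). The holonomy of each closed walk converges. Elements of a bounded group have eigenvalues of modulus 1, and so do their limits.

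($\beta$) $\Rightarrow$ ($\gamma$). We have $Z\succ0$ and $\rho(Z)\le1$. Let $0\prec Z'\preceq Z$ with $\rho(Z')\le1$. Choose $R'$ with $Z^{R'}\preceq Z'$, and let $P_{ij}$ be as in Fact B.1(iii). It suffices to show that all $P_{ij}=I$, since then $Z=Z^{R'}\preceq Z'$. For this we may regard all matrices as complex.

Choose $\Gamma_R$-invariant subspaces $0=U^0\subset\dots\subset U^p=\mathbb C^m$ with irreducible quotients. The action on each quotient is bounded. Indeed, by Burnside's theorem its image contains a basis $(h_l)$ of the full matrix algebra, and by ($\beta$) the coordinates $\operatorname{tr}(gh_l)$ of any element $g$ of the image have modulus at most $m$.

Transport $U^s$ to subspaces $U_i^s$ at all vertices. On each edge put $E_{ij}^s:=R_{ij}U_i^s=R_{ji}U_j^s$. We show by induction on $s$ that $P_{ij}$ is the identity on $E^s_{ij}$. The case $s=0$ is trivial.

For the induction step, let $\Pi_{ij}$ be the orthogonal projection onto $(E_{ij}^{s-1})^\perp$. The map $\Pi_{ij}R_{ij}$ vanishes on $U_i^{s-1}$ and restricts to an isomorphism

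$$U_i^s\cap(U_i^{s-1})^\perp\ \longrightarrow\ E_{ij}^s\cap(E_{ij}^{s-1})^\perp.$$

Identify the left side with $U_i^s/U_i^{s-1}$. The transports defined by these isomorphisms are then the maps induced by the $T_{ij}$, so their holonomy is bounded. As in Lemma C.1 we obtain $F_i\succeq0$, with range $U_i^s\cap(U_i^{s-1})^\perp$, such that

$$\bar C_{ij}:=\Pi_{ij}R_{ij}F_iR_{ij}^*\Pi_{ij}$$

satisfies $\bar C_{ij}=\bar C_{ji}$. The range of $\bar C_{ij}$ is $E_{ij}^s\cap(E_{ij}^{s-1})^\perp$.

The induction hypothesis gives $P_{ij}-I=\Pi_{ij}(P_{ij}-I)\Pi_{ij}$. Hence

$$0\ge\operatorname{tr}\big((Z^{R'}-Z^R)F\big)=\sum_{i<j}\operatorname{tr}\big((P_{ij}+P_{ij}^{-1}-2I)\,\bar C_{ij}\big).$$

Since $P+P^{-1}-2I=(P-I)P^{-1}(P-I)\succeq0$, every term vanishes, and $(P_{ij}-I)\bar C_{ij}=0$. This completes the induction.

($\gamma$) $\Rightarrow$ ($\alpha$). For each $t>1$, Lemma B.6(i) gives an admissible matrix $\mathcal Z(F)\preceq tZ$. By Lemma B.3 and Fact B.1(iv), these converge along a sequence $t\downarrow1$ to some $Z^R\preceq Z$. Since $\rho(Z^R)\le1$, minimality gives $Z^R=Z$. □

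**Remark 5.** Take a triangle with $m=2$. Let $R_{21}=g$ be invertible and let all other $R_{ij}=I$ for $i\neq j$, scaled as in Remark 1. Then $\Gamma_R$ is generated by $g$. For $g=I$, the set $\operatorname{Sol}(Z^R)$ is a copy of the whole cone of positive definite $2\times2$ matrices. For $g=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, the matrix $Z^R$ is a limit of admissible matrices, but by Theorem B.10 and Lemma C.1 it is not admissible. So the admissible set need not be closed, whereas it is always closed for $m=1$.

### C.2. Singular weights

The last proposition shows that the description of $\operatorname{Sol}(Z)$ as a linear section cannot be narrowed in general.

**Proposition C.3 (Every Linear Section Occurs).** *Let $m\ge2$, and let $\mathcal U$ be a real linear space of $p$-tuples of Hermitian $m\times m$ matrices. There are a connected graph, with vertex sizes at most $m$ and edge weights of rank one, and a matrix $Z$ such that $F\mapsto(F_1,\dots,F_p)$ maps $\operatorname{Sol}(Z)$ bijectively onto the positive definite tuples in $\mathcal U$.*

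*Proof.* By Lemma B.3 and Theorem B.10, $\operatorname{Sol}(Z^R)=\mathcal P(R)\cap\mathbb D_{>0}$ for every $R$. By Remark 1 it suffices to construct suitable maps $R_{ij}$ for $i\neq j$. Start with $p$ vertices of size $m$. Call an expression $u^*F_iu$ with $u\ne0$ a *reading*.

To *link* two readings $u^*F_iu$ and $v^*F_jv$ with $i\ne j$, add a vertex $k$ of size 1. Set $R_{ik}=u^*$, $R_{jk}=v^*$ and $R_{ki}=R_{kj}=1$. This imposes $u^*F_iu=F_k=v^*F_jv$.

To *add* two readings $y$ and $z$, take new vertices $k$ of size 2 and $l$ of size 1. Link the diagonal entries of $F_k$ to $y$ and $z$. Link $v^*F_kv$ to $F_l$ for $v=(1,1)^T$ and $v=(1,-1)^T$, and also for $v=(1,\sqrt{-1})^T$ if $\mathbb K=\mathbb C$. These conditions say exactly that $F_k=\operatorname{diag}(y,z)$ and $F_l=y+z$.

Describe $\mathcal U$ by a non-empty finite list of equations $\sum_i\operatorname{tr}(B_iF_i)=0$ with Hermitian $B_i$, where the trivial equation is allowed. Write each $B_i$ as a difference of two positive definite matrices, and each of those as a sum of matrices $uu^*$. Every equation then equates two sums of readings. Build the two sums and link them.

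The graph is connected, because each equation involves all $p$ initial vertices. All new blocks are determined by $F_1,\dots,F_p$, and they are positive definite whenever these are. □
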